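# Optimal open-loop ordering of block-lengths for the tradeoff of age-of-information and power under a reliability constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor that sends status updates with short block codes can save energy by lengthening its codewords. If every packet has the same error probability $\epsilon$, the average power depends only on how often each block-length is used. The average age of information also depends on the order of use. We ask for the best order among open-loop policies, which fix the sequence of lengths in advance.

For any prescribed frequencies, we show that the unique optimal stationary schedule is generated by a symmetric interval exchange, provided $\epsilon$ is below the ratio of the smallest gap between lengths to their range. This threshold is sharp for consecutive integer lengths. We then optimize the frequencies under a power constraint, with a convex non-increasing energy per packet. For consecutive integer lengths and $\epsilon\le 1/10$, every optimal schedule is again an interval exchange, however many lengths are available. For suitable energies and small $\epsilon$, the optimum uses all the lengths and is aperiodic. With real-valued lengths, optimal schedules have period at most two for $\epsilon\le1/3$, and this can fail for every $\epsilon>(\sqrt5-1)/2$. We also give an extension to length-dependent error probabilities.

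## I. Introduction

Battery-powered devices in monitoring systems must keep a remote receiver up to date using short codewords. Freshness is commonly measured by the age of information (AoI) [2]. At a fixed reliability, a longer codeword needs less energy but delivers an older sample. Sudarsanan, Vineeth and Murthy [1] studied the resulting tradeoff between average AoI (AAoI) and power. They recommend policies that do not look at the age: a fixed transmission time (FTT), time-sharing between fixed times, or an independent random choice for each packet.

These policies suggest a question. Since the reliability does not depend on the length, rearranging a sequence of block-lengths changes neither the power nor the delivery rate. It does change the age. *In what order should the block-lengths be used?*

On sufficiently reliable links there is a simple answer. Cut the unit interval into pieces whose sizes are the desired frequencies, and consider the map that lays these pieces down in reverse order. Iterate the map, and at each step use the block-length of the piece that is visited.

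**Prior work:** Control of service durations for age under energy constraints is studied in [1], [3], [4]. The closest work on open-loop scheduling is by Wegener and Jorswieck [5]. In their model the error probability depends on the length and there is no power constraint. They show that a constant length can be suboptimal, evaluate periodic schedules, and give sufficient conditions for a constant schedule to be optimal or suboptimal. These results do not identify the optimum when it is not constant.

For two symbols, it is classical that the most evenly spread (Sturmian) arrangement minimizes convex repulsive costs. This is due to Hubbard [6], Pokrovsky and Uimin [7], and Hajek [8]; see [9] for a recent treatment. Our two-length results use their argument. It does not extend directly to more symbols, because several symbols cannot in general all be spread evenly [10].

Interval exchanges [11] have been characterized by order conditions on their words [12], and Proposition 2 is a version of this idea for measures. De Luca, Edson and Zamboni [13] connected symmetric interval exchanges to a different arrangement problem, that of maximizing semi-regular continuants. The monotone relation between past and future in Proposition 3(b) is an instance of the twist argument of ergodic optimization [14].

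**Contributions:** All results concern open-loop policies.

1. We find the best order for arbitrary frequencies of any number of lengths, when $\epsilon$ is below an explicit threshold. The threshold is sharp for consecutive integers (Proposition 4).
2. For consecutive integer lengths, convex non-increasing energy and $\epsilon\le1/10$, we show that every power-constrained optimum is an interval exchange (Proposition 5). Arbitrarily many intervals can be necessary (Proposition 6).
3. For real lengths, such energies and $\epsilon\le1/3$, we show that optimal schedules have period at most two (Proposition 7). This determines the integer tradeoff to within $1/(8\tau_{min})$ slots (Proposition 8).
4. We extend the ordering result to length-dependent error probabilities, for two lengths or under a separation condition (Proposition 9).

**Notation:** We write $a_+=\max(a,0)$. When two sequences $\sigma,\tau$ are compared, $e_n=\sigma_n-\tau_n$, and $\Delta$ denotes the value of a quantity for $\sigma$ minus its value for $\tau$.

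## II. System Model and Problem Statement

We use the non-preemptive slotted model of [1]. Packet $n$ is sent as soon as it is generated. It occupies $\tau_n$ slots, where
$$\tau_n\in\mathcal A=\{t_1<\dots<t_k\},\qquad t_1=\tau_{min}\ge1,\quad t_k=\tau_{max},\quad k\ge2 .$$
It uses energy $\mathcal E(\tau_n)=\tau_nP(\tau_n)$ and is lost with probability $\epsilon\in(0,1)$. The link then idles for a Geometric$(\lambda)$ number of slots, with mean $g=(1-\lambda)/\lambda$. All losses and idle times are independent. The age $A[t]$ is the time since the generation of the latest delivered packet.

We call $\mathcal E$ *regular* if it is positive, continuous, convex and non-increasing. This is the shape reported in [1] for its energy models.

### A. Open-loop policies and the tradeoff problem

An *open-loop policy* $\pi$ chooses a possibly random sequence $(\tau_n)_{n\ge0}$ independently of the losses and idle times. As in [1], $\overline A^\pi$ and $\overline P^\pi$ are the upper limits of the expected time averages of age and power.

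A *schedule* is a stationary law $\mu$ on $\mathcal A^{\mathbb Z}$. A periodic sequence is a schedule when its phase is uniform, and mixtures of schedules represent time-sharing. Define
$$x_n=\sum_{j\ge1}\epsilon^{j-1}\tau_{n-j},\qquad y_n=\sum_{j\ge0}\epsilon^{j}\tau_{n+j}.\tag{1}$$
Thus $x_{n+1}=\tau_n+\epsilon x_n$ and $y_n=\tau_n+\epsilon y_{n+1}$. Up to additive constants, $x_n$ is the expected age when packet $n$ starts, and $y_n$ is the expected time until the next delivery.

Put $m=\mathbb E\tau_0$, $r_j=\mathbb E[\tau_0\tau_j]$, and
$$Q(\mu)=\mathbb E[x_0\tau_0]=\sum_{j\ge1}\epsilon^{j-1}r_j,\tag{2}$$
$$\overline A(\mu)=\frac{Q(\mu)+\frac{r_0-m}{2}+\frac{2gm+g^2}{1-\epsilon}}{m+g},\qquad \overline P(\mu)=\frac{\mathbb E\,\mathcal E(\tau_0)}{m+g}.\tag{3}$$

**Proposition 1.** *For every schedule $\mu$, some open-loop policy achieves $(\overline A(\mu),\overline P(\mu))$. For every open-loop policy $\pi$, some schedule satisfies $\overline A(\mu)\le\overline A^\pi$ and $\overline P(\mu)\le\overline P^\pi$.*

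The proof is in Appendix A. The open-loop tradeoff problem is therefore
$$A_{ol}(p_c)=\min\{\overline A(\mu):\ \overline P(\mu)\le p_c\}.\tag{4}$$
We assume that $p_c$ is feasible. The minimum is attained by weak compactness, and its minimizers are called *optimal schedules*.

In (3), only $Q$ depends on the order of the lengths. All other terms are determined by the frequencies $\nu_i=\mathbb P\{\tau_0=t_i\}$.

## III. AAoI-Power Tradeoff for Open-Loop Policies

### A. Interval exchange schedules

Given a probability vector $\nu$, put $F_0=0$, $F_i=\nu_1+\dots+\nu_i$ and $I_i=[F_{i-1},F_i)$. The *symmetric interval exchange* is the map
$$T_\nu(u)=u+1-F_i-F_{i-1},\qquad u\in I_i .\tag{5}$$
It translates each interval, reverses their order, and preserves Lebesgue measure. The *exchange schedule* $\mu_\nu$ takes $U$ uniform on $[0,1)$ and sets $\tau_n=t_i$ when $T_\nu^n(U)\in I_i$. Its frequencies are $\nu$.

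Call a set of sequences *order-reversing* if, for any two of its members, the nonzero terms of $(e_n)$ alternate in sign.

**Proposition 2.** *The exchange schedule $\mu_\nu$ is the only schedule with frequencies $\nu$ whose support is order-reversing.*

*Proof.* Two points in the same interval keep their order under $T_\nu$. Two points in different intervals have lengths ordered as the points are, and $T_\nu$ then reverses their order. So the support of $\mu_\nu$ is order-reversing.

Conversely, let $\mu$ have order-reversing support, and fix a word $w$, possibly empty. The words $awb$ and $a'wb'$ cannot both have positive probability if $a<a'$ and $b<b'$. Hence, for any $s,t$, one of the blocks $\{a\le s,b\le t\}$ and $\{a>s,b>t\}$ of the matrix $\mu(awb)$ vanishes. This gives
$$\sum_{a\le s,\,b\le t}\mu(awb)=\Big(\sum_{a\le s}\mu(aw)+\sum_{b\le t}\mu(wb)-\mu(w)\Big)_+ .$$
By induction on word length, $\nu$ determines $\mu$. ∎

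### B. Optimality conditions

In this subsection $\mathcal A$ may also be the real interval $[\tau_{min},\tau_{max}]$. For continuous $f$, let
$$L_f(\mu)=Q(\mu)+\mathbb Ef(\tau_0),\qquad \rho=\min_\mu L_f(\mu).$$
The quantity $D_n=y_{n+1}-x_n$ measures the imbalance between the future and the past of packet $n$. From (1),
$$y_n-x_{n+1}=\epsilon D_n,\qquad \tau_{n+1}-\tau_{n-1}=(1+\epsilon^2)D_n-\epsilon(D_{n-1}+D_{n+1}).\tag{6}$$
Reversing time about packet $n$ interchanges $x_n$ with $y_{n+1}$, and $x_{n+1}$ with $y_n$. It changes the sign of $D_n$ and, by (2), preserves $L_f$.

**Proposition 3.** *Let $\ell=\tau_{max}/(1-\epsilon)$. There exist an $\ell$-Lipschitz function $h$ on $[0,\ell]$ and a compact set $\Omega\subset\mathcal A^{\mathbb Z}$ such that $\Omega$ is invariant under shifts and reversal, contains the support of every minimizer of $L_f$, and has the following properties.*

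*(a) On $\Omega$, $h(x_n)+\rho=x_n\tau_n+f(\tau_n)+h(x_{n+1})$.*

*(b) For any two sequences in $\Omega$, $\Delta x_n\,\Delta y_n\le0$.*

*(c) On $\Omega$, whenever $\tau_n+t\in\mathcal A$,*
$$f(\tau_n+t)-f(\tau_n)+2x_nt\ \ge\ -\min\{D_nt,\ \epsilon D_n^2\}.\tag{7}$$
*In particular, $\tau_n$ minimizes $s\mapsto f(s)+(x_n+y_{n+1})s$ over $\mathcal A$.*

*(d) If $e_n\ne0$ implies $e_n\Delta y_n>0$ for all pairs in $\Omega$, then $\Omega$ is order-reversing.*

*Proof.* The operator $(\mathcal Bh)(x)=\min_{t\in\mathcal A}[xt+f(t)+h(\epsilon x+t)]$ is continuous and preserves the class of $\ell$-Lipschitz functions. Apply Schauder's theorem to $h\mapsto\mathcal Bh-(\mathcal Bh)(0)$ on those that vanish at $0$. This gives $\mathcal Bh=h+\rho'$ for a constant $\rho'$.

The slack
$$x_n\tau_n+f(\tau_n)+h(x_{n+1})-h(x_n)-\rho'$$
is nonnegative, and its mean under $\mu$ is $L_f(\mu)-\rho'$. Following minimizing actions and taking a limit of empirical laws gives a schedule with zero slack. Thus $\rho'=\rho$. Let $\Omega$ consist of the sequences that, together with their reversals, have zero slack at every $n$. This set has the stated properties and satisfies (a).

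Now apply the actions $\tau_n,\tau_{n+1},\dots$ from another state $z$. After $j$ steps the two states differ by $\epsilon^j(z-x_n)$. Summing the Bellman inequalities gives the first bound below, and reversal gives the second:
$$h(z)\le h(x_n)+y_n(z-x_n),\qquad h(z)\le h(y_n)+x_n(z-y_n).\tag{8}$$
Apply the first bound to each of two sequences at the state of the other, and add. This proves (b).

For (c), the first bound gives $h(x_{n+1}+t)-h(x_{n+1})\le x_nt+D_nt$. Passing through the point $y_n$, and using both bounds and (6), also gives
$$h(x_{n+1}+t)-h(x_{n+1})\le x_n(x_{n+1}+t-y_n)+y_{n+1}(y_n-x_{n+1})=x_nt+\epsilon D_n^2 .$$
Since $\tau_n$ is a minimizing action at $x_n$, (7) follows.

For (d), reversal shows that $\Delta x_{n+1}$ also has the sign of $e_n$ when $e_n\neq0$. Let $e_i,e_j$ be consecutive nonzero terms, with $i<j$. Then $\Delta x_j=\epsilon^{j-i-1}\Delta x_{i+1}$ has the sign of $e_i$, and $\Delta y_j$ has the sign of $e_j$. These signs are opposite by (b). ∎

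### C. The best order for given frequencies

Let $R=\tau_{max}-\tau_{min}$ and $\delta=\min_i(t_{i+1}-t_i)$.

**Proposition 4.** *If $\epsilon<\delta/R$, then for every $\nu$ and every $\lambda$, the exchange schedule $\mu_\nu$ is the unique minimizer of the AAoI among schedules with frequencies $\nu$. If $\mathcal A$ consists of $k\ge3$ consecutive integers and $\epsilon>1/(k-1)$, there is a $\nu$ for which $\mu_\nu$ is not a minimizer.*

*Proof.* Discard the lengths with frequency zero. This cannot decrease $\delta/R$. The case of one length is trivial, and the case of two is contained in Proposition 9(i), which is proved independently. So assume $k\ge3$, which implies $\epsilon<1/2$.

The minimum of $Q$ at given frequencies is a finite convex function on the simplex. It has a subgradient $-f$ at the interior point $\nu$. Every minimizer with frequencies $\nu$ therefore minimizes $L_f$.

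Let $K$ be the maximum of $|\Delta y_0|$ over pairs in $\Omega$. By reversal, $K$ is also the maximum of $|\Delta x_0|$. Take any pair, ordered so that $e_0\ge0$, and recall that $\Delta y_0=e_0+\epsilon\Delta y_1$.

- If $\Delta y_1\le0$, then $|\Delta y_0|\le\max(R,\epsilon K)$.
- If $\Delta y_1>0$, then Proposition 3(b) gives $e_0+\epsilon\Delta x_0\le0$. So $e_0\le\epsilon K$ and $|\Delta y_0|\le2\epsilon K$.

Hence $K\le\max(R,2\epsilon K)$, and so $K\le R$. If $e_n\neq0$, then $|e_n|\ge\delta>\epsilon|\Delta y_{n+1}|$, so $\Delta y_n$ has the sign of $e_n$. Propositions 3(d) and 2 prove the first claim.

For the second claim, subtract $\tau_{min}$ from all lengths. This changes $Q$ only by a function of $m$. Give the values $0,1,R$ the frequencies $(3n-3,2,1)/(3n)$. By (5), the exchange schedule repeats the word $0^{n-1}1\,0^{n-1}1\,0^{n-1}R$. As $n\to\infty$,
$$3nQ=(1+2R)\epsilon^{n-1}+O(\epsilon^{2n}).$$
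Instead, mix the periodic words $0^{n-2}1$ and $0^{n-1}1\,0^nR$ in proportion to their lengths. The frequencies are the same, and
$$3nQ=\epsilon^{n-2}+R(\epsilon^{n-1}+\epsilon^n)+O(\epsilon^{2n}).$$
The change is $\epsilon^{n-2}(1-\epsilon)(1-\epsilon R)+O(\epsilon^{2n})$, which is negative for large $n$. ∎

**Remark 1.** Proposition 4 makes no assumption on the energy. For $\epsilon<\delta/R$ it also shows that $\nu\mapsto Q(\mu_\nu)$ is convex. Problem (4) then reduces to minimizing a convex function of $\nu$ divided by a linear one, under linear constraints.

### D. Optimal schedules for convex energy

The threshold $1/(k-1)$ is small when many lengths are available. For a regular energy, the optimal schedules keep the exchange structure up to a threshold that does not depend on $k$.

We first remove the power constraint. At the smallest feasible $p_c$, only the constant schedule $\tau_{max}$ is feasible, and the structural claims below are trivial. For larger $p_c$, an optimal schedule minimizes the affine functional $(m+g)(\overline A(\mu)-A_{ol}(p_c))$. The affine constraint $(m+g)(\overline P(\mu)-p_c)\le0$ is strictly feasible. By Lagrange duality, every optimal schedule minimizes $L_f$ for some
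$$f(t)=\tfrac12t^2+\beta\,\mathcal E(t)+ct,\qquad\beta\ge0,\quad c\in\mathbb R.\tag{9}$$

**Proposition 5.** *Let $\mathcal A$ consist of consecutive integers, let $\mathcal E$ be regular, and let $\epsilon\le1/10$. For every $\lambda$ and every feasible $p_c$, each optimal schedule is an exchange schedule. It also satisfies $|\tau_{n+2}-\tau_n|\le1$ almost surely.*

*Proof.* Take $\Omega$ for the function (9), and let $M=\max_\Omega|D_0|$.

*Step 1: $M\le100/81$.* Suppose $M>0$. By reversal, choose a sequence in $\Omega$ with $D_0=M$. Write $a=-D_{-1}$, $b=-D_1$ and $d=\tau_1-\tau_{-1}$. By (6),
$$d=(1+\epsilon^2)M+\epsilon(a+b)\ge(1-\epsilon)^2M>0.\tag{10}$$
It suffices to show that $d=1$.

Suppose $d\ge2$, and let $t=\lfloor d/2\rfloor\in[d/3,d/2]$. Apply (7) at packet $1$ with increment $-t$, and its reversed form at packet $-1$ with increment $t$:
$$f(\tau_1-t)-f(\tau_1)-2x_1t\ge-\epsilon b_+^2,$$
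$$f(\tau_{-1}+t)-f(\tau_{-1})+2y_0t\ge-\epsilon a_+^2 .$$
Since $f(s)-s^2/2$ is convex, the four $f$ terms sum to at most $-t(d-t)$. Also $y_0-x_1=\epsilon M$. Therefore
$$t(d-t)\le2\epsilon Mt+\epsilon(a_+^2+b_+^2).$$
For $|z|\le M$ we have $z_+^2\le M(M+z)/2$. Use this and (10), and then maximize over $M$:
$$\frac{2d^2}{9}\le t(d-t)\le M\Big(2\epsilon t+\frac d2\Big)-\frac{(1-\epsilon)^2M^2}{2}\le\frac{(2\epsilon t+d/2)^2}{2(1-\epsilon)^2}\le\frac{2d^2}{9}.$$
The first inequality is strict unless $t=d/3$, and the last is strict unless $t=d/2$. This is a contradiction.

Step 1 and (6) give $|\tau_{n+1}-\tau_{n-1}|\le(1+\epsilon)^2M<2$ on $\Omega$. This proves the second assertion.

*Step 2: $\Omega$ is order-reversing.* For any pair in $\Omega$ and every $n$,
$$|\Delta y_{n+1}-\Delta x_n|<\tfrac52,\qquad |e_n|\le1+|\Delta x_n+\Delta y_{n+1}|.\tag{11}$$
The first bound follows from Step 1. For the second, assume $e_n\ge1$. Use the last statement of Proposition 3(c) to compare $\sigma_n$ with $\sigma_n-1$, and $\tau_n$ with $\tau_n+1$. Since the second differences of $f$ are at least $1$, adding gives $\Delta x_n+\Delta y_{n+1}\le1-e_n$.

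Now suppose $e_n\ge1$ but $\Delta y_n\le0$. Then $\Delta y_{n+1}\le-10$, so $\Delta x_n<-15/2$ by (11). Proposition 3(b) forces $\Delta y_n=0$. Applying (11) at $n-1$ gives $|\Delta x_{n-1}|<5/2$ and $|e_{n-1}|<7/2$. Then $|\Delta x_n|<4$, a contradiction. Propositions 3(d) and 2 complete the proof. ∎

**Remark 2.** By rescaling, the exchange structure holds for any equally spaced set of lengths. This includes the multiples of the coherence time in the block-fading model of [1], when the energy is regular.

With a single power constraint, one might expect that a few lengths always suffice. The next result, proved in Appendix B, shows otherwise.

**Proposition 6.** *Let $\mathcal A$ consist of $k\ge2$ consecutive integers, and let $\lambda=1$. For every sufficiently small $\epsilon$, there are a regular energy and a budget $p_c$ with the following property. Under every optimal schedule, almost every sequence contains exactly $(k-1)n+1$ distinct words of length $n$, for each $n\ge1$. In particular, it uses all $k$ lengths and is not periodic.*

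### E. Real-valued lengths and bounds on the tradeoff

The *real relaxation* is problem (4) with $\mathcal A=[\tau_{min},\tau_{max}]$, where (3) is taken as a definition. Its solution shows that the aperiodicity in Proposition 6 comes from the integer constraint.

**Proposition 7.** *In the real relaxation with regular energy and $\epsilon\le1/3$, every optimal schedule satisfies $\tau_{n+2}=\tau_n$ almost surely. For every $\epsilon>(\sqrt5-1)/2$, there is an instance with regular energy in which no optimal schedule has this property.*

The proof is in Appendix C. The schedule $\mu_{a,b}$ that alternates $a$ and $b$ has
$$Q(\mu_{a,b})=\frac{2ab+\epsilon(a^2+b^2)}{2(1-\epsilon^2)}.\tag{12}$$
For integer lengths, interpolate $\mathcal E$ linearly. Let $A_2(p_c)$ be the least AAoI of a feasible mixture of schedules $\mu_{a,b}$ with real $a,b\in[\tau_{min},\tau_{max}]$. Mixtures trace out the convex hull of the points $(\overline P(\mu_{a,b}),\overline A(\mu_{a,b}))$ in the plane, so two pairs $(a,b)$ suffice.

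**Proposition 8.** *For consecutive integer lengths, regular energy and $\epsilon\le1/3$,*
$$A_2(p_c)\ \le\ A_{ol}(p_c)\ \le\ A_2(p_c)+\frac{1-\epsilon}{8(\tau_{min}+g)}.$$

*Proof.* The lower bound follows from Proposition 7.

For the upper bound, take a real schedule attaining $A_2(p_c)$. Define $S_0=0$ and $S_{n+1}-S_n=\tau_n$. With $U$ uniform on $[0,1)$ and independent, use the lengths
$$\lfloor S_{n+1}+U\rfloor-\lfloor S_n+U\rfloor.$$
This sequence is stationary. Each window sum $W_L=\tau_0+\dots+\tau_{L-1}$ is rounded without bias to a neighbouring integer. Hence $m$ and the power are unchanged, $r_0$ does not decrease, and $\mathbb EW_L^2$ increases by at most $1/4$. Comparing the coefficients of each $r_j$ shows that
$$2Q+r_0=(1-\epsilon)^2\sum_{L\ge2}\epsilon^{L-2}\,\mathbb EW_L^2-(1-\epsilon)r_0 .$$
So the numerator of $\overline A$ increases by at most $(1-\epsilon)/8$. ∎

### F. Numerical example

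Take $\epsilon=0.01$ and $\lambda=0.1$, as in [1]. Use the lengths $24,81,138$ with frequencies $2/5,2/5,1/5$. The following schedules all have the same power, and their ages are computed from (3).

| Schedule | AAoI (slots) |
|---|---|
| Time-sharing of FTT policies | 144.7 |
| Independent random choice | 121.3 |
| Exchange schedule, repeating $24,81,81,24,138$ | 103.2 |

The last is the best order for these frequencies, by Proposition 4. It places the two packets of length $81$ next to each other, although they could be spread apart.

For the full set $\{24,\dots,138\}$ used in [1] and any regular energy, Proposition 5 applies at $\epsilon=0.01$. Proposition 8 applies at both $\epsilon=0.01$ and $\epsilon=0.2$, and its bounds differ by less than $0.004$ slots.

## IV. Age-Power Tradeoff with Length-Dependent Reliability

Let $\lambda=1$, and let mode $i$ have length $t_i$ and error probability $\epsilon_i\in(0,1)$. This is the setting of [5], whose continuous-time AAoI exceeds ours by $1/2$. Let $p_i=t_i/(1-\epsilon_i)$ be the mean time per delivery in mode $i$. We assume these are distinct and *relabel the modes so that $p_1<\dots<p_k$*. Exchange schedules now refer to this order.

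If packet $n$ uses mode $i_n$, then $x_{n+1}=t_{i_n}+\epsilon_{i_n}x_n$ and $y_n=t_{i_n}+\epsilon_{i_n}y_{n+1}$. Formula (3) holds with the same proof, now with
$$Q=\mathbb E[x_0\tau_0]=\sum_{j\ge1}\mathbb E[\tau_0\,\epsilon_{i_1}\cdots\epsilon_{i_{j-1}}\,\tau_j].$$
This is still invariant under reversal.

**Proposition 9.** *Suppose that (i) $k=2$, or (ii) the intervals $t_i+\epsilon_i[p_1,p_k]$ are pairwise disjoint. Then, for every $\nu$, the exchange schedule $\mu_\nu$ is the unique minimizer of the AAoI among schedules with frequencies $\nu$.*

*Proof.* (i) Assume $\nu_1,\nu_2>0$, and write $x_n=p_1+(p_2-p_1)z_n$. Then $z_{n+1}=\epsilon_{i_n}z_n+(1-\epsilon_2)\mathbf 1\{i_n=2\}$. Stationarity gives $\mathbb E[(1-\epsilon_{i_0})z_0]=(1-\epsilon_2)\nu_2$. Substituting $t_i=(1-\epsilon_i)p_i$ shows that, up to a function of $\nu$, $Q$ equals
$$(p_2-p_1)^2(1-\epsilon_2)^2\,\nu_2\sum_{j\ge1}\epsilon_2^{j-1}\,\mathbb E\big[\epsilon_1^{Z_j}\mid i_0=2\big].$$
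Here $Z_j$ counts the uses of mode 1 between packet $0$ and the $j$th earlier use of mode 2.

We now follow Hubbard's argument [6]. By Kac's return-time formula, $\mathbb E[Z_j\mid i_0=2]\le j\nu_1/\nu_2$. Equality holds exactly when the all-1 sequence has probability zero. Since $\epsilon_1^z$ is strictly convex and decreasing, the $j$th term is smallest exactly when equality holds and $Z_j$ is confined to two adjacent integers.

The schedule $\mu_\nu$ has these properties for all $j$. Every orbit visits $I_2$. Moreover, by the order-reversing property, the numbers of 2s in two windows of equal length differ by at most one. If $Z_j$ took both a value $z$ and a value at least $z+2$, two windows of length $j+z+1$ would violate this.

Every minimizer must therefore have the same properties. If words $1w1$ and $2w2$ both occurred under a minimizer, extending the former to the nearest 2s would give two values of some $Z_j$ differing by at least two. So its support is order-reversing, and Proposition 2 applies.

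(ii) Choose $f$ as in Proposition 4. Parts (a), (b) and (d) of Proposition 3 hold with the same proofs on $[p_1,p_k]$. Powers of $\epsilon$ become products of the $\epsilon_i$, and $e_n$ becomes the difference of mode indices. The interval $t_i+\epsilon_i[p_1,p_k]$ contains $p_i$, so these disjoint intervals are ordered by $i$. Since $y_n$ lies in the interval of $i_n$, the hypothesis of (d) holds. ∎

**Remark 3.** For two modes $i\ne j$ and no power constraint, the sufficient conditions of [5] for the AAoI can be replaced by an exact one. *Always using mode $i$ is optimal if and only if*
$$t_j-t_i\ \ge\ 2p_i(p_i-p_j)/p_j .$$
Indeed, that schedule has AAoI $J_i=p_i+(t_i-1)/2$. Adding the mean-zero term $p_i(x_1-x_0)$ in (3) gives
$$m\big(\overline A(\mu)-J_i\big)=\mathbb E\Big[\mathbf 1\{i_0=j\}\Big((1-\epsilon_j)(p_j-p_i)x_0+\tfrac12t_j(t_j-t_i)\Big)\Big].$$
For $x_0$ between $p_i$ and $p_j$, the inner expression is smallest at $x_0=p_i$. This value is approached when mode $j$ is used periodically and rarely.

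## V. Conclusions and Future Work

We determined the best open-loop order of block-lengths on sufficiently reliable links. It is a symmetric interval exchange for all frequencies when $\epsilon<\delta/R$. The same structure holds at every power-constrained optimum when $\epsilon\le1/10$, the lengths are consecutive integers, and the energy is regular. For real lengths, regular energy and $\epsilon\le1/3$, alternation between two lengths, with time-sharing, is optimal.

We do not claim that the constants $1/10$ and $1/3$ are sharp. Proposition 7 places the largest threshold for period two between $1/3$ and $(\sqrt5-1)/2$, and we do not know whether the upper value is the true one. Policies that observe acknowledgements or idle times lie outside our analysis and may do better. The best order for nonlinear age penalties is also left open.

## Appendix A: Proof of Proposition 1

Fix a sequence of lengths, and set $\tau_n=\tau_{min}$ for $n<0$. The expected age $a_n$ at the start of packet $n$ satisfies $a_{n+1}=\epsilon a_n+\tau_n+g$. Thus $a_n=x_n+g/(1-\epsilon)+O(\epsilon^n)$. As in [1], the expected age accumulated until the next packet starts is
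$$c_n=a_n(\tau_n+\epsilon g)+\tfrac12\tau_n(\tau_n-1)+\tau_ng+g^2 .$$
Under a schedule, $\mathbb Ex_0=m/(1-\epsilon)$, so the limiting mean of $c_n$ is the numerator of $\overline A$ in (3).

For a horizon $H$, let $n_H$ be the least $n$ with $\sum_{j<n}(\tau_j+g)\ge H$. Let $V$ be the starting slot of packet $n_H$. Then $\mathbb E(V-H)^4=O(H^2)$.

From any state, a fresh packet is delivered within $2\tau_{max}$ slots with probability at least $\lambda(1-\epsilon)$. Hence $\mathbb EA[t]^2$ is uniformly bounded. By Cauchy–Schwarz, the expected age accumulated between $H$ and $V$ is at most a constant times
$$\sum_{s\ge0}\mathbb P\{|V-H|\ge s\}^{1/2}=O(\sqrt H).$$
So the expected age and energy up to time $H$ are $\sum_{n<n_H}c_n$ and $\sum_{n<n_H}\mathcal E(\tau_n)$, with errors $O(\sqrt H)$ that are uniform in the sequence.

Given a policy, form the expected sum of the point masses at the first $n_H$ shifts of its sequence, and divide by $\mathbb En_H$. Any weak limit point $\mu$ is stationary. Along the corresponding subsequence, the expected time averages converge to $\overline A(\mu)$ and $\overline P(\mu)$. These are at most the upper limits $\overline A^\pi$ and $\overline P^\pi$.

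Conversely, given $\mu$, let $\bar\tau$ be the almost sure limiting average length. Draw the sequence with density $(\bar\tau+g)/(m+g)$ relative to $\mu$. The ergodic theorem and bounded convergence give (3). For an exchange schedule, this only changes the distribution of the initial point $U$. ∎

## Appendix B: Proof of Proposition 6

We use two standard facts [11], [12]. The coding of an exchange of $k$ intervals has at most $(k-1)n+1$ words of length $n$. For the symmetric exchange with positive, rationally independent interval lengths, equality holds for all $n$, and every sequence in the support contains all these words.

Choose rationally independent frequencies $\nu_1>\dots>\nu_k$ close to $1/k$. Then $F_i>i/k$ for $0<i<k$. Thus $T_\nu I_i$ overlaps $I_{k+1-i}$ and, if $i<k$, also $I_{k-i}$. With $S=\tau_{min}+\tau_{max}$, every pair $(a,b)\in\mathcal A^2$ with $a+b\in\{S-1,S\}$ occurs consecutively under $\mu_\nu$.

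For small $\epsilon$, the proof of Proposition 4 gives an $f$ such that $\mu_\nu$ minimizes $L_f$. Add a constant to $f$ so that $\rho=0$. Since $x_n=\tau_{n-1}+O(\epsilon)$, Proposition 3(a) gives $h(a)=ab+f(b)+h(b)+O(\epsilon)$ for each such pair. Adding the equation for $(b,a)$ yields
$$f(a)+f(b)+2ab=O(\epsilon),\qquad a+b\in\{S-1,S\}.$$
These pairs form a connected graph on $\mathcal A$ with a loop. So the linear system with zero right-hand side has at most one solution. The function
$$f_0(t)=t^2-(2S-1)t+\tfrac12S(S-1)$$
solves it, since $f_0(a)+f_0(b)+2ab=(a+b-S)(a+b-S+1)$. Hence $f=f_0+O(\epsilon)$.

Put $\theta=S-\frac12$, and define
$$\mathcal E(t)=f(t)-\tfrac12t(t-1)+\theta t=\tfrac12(S-t)(S-t-1)+\tfrac12t+O(\epsilon).$$
For small $\epsilon$, this is positive, decreasing and convex on $\mathcal A$. By (3) with $g=0$,
$$\overline A(\mu)+\overline P(\mu)-\theta=L_f(\mu)/m\ge0,$$
with equality at $\mu_\nu$. Take $p_c=\overline P(\mu_\nu)$. Then $\mu_\nu$ is optimal, and every optimal $\mu$ minimizes $L_f$.

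The mixture $(\mu+\mu_\nu)/2$ also minimizes $L_f$, so it is an exchange schedule by Proposition 4. It has at most $(k-1)n+1$ words of length $n$, and $\mu_\nu$ already contributes that many. So the support of $\mu$ lies in that of $\mu_\nu$, which proves the claim. ∎

## Appendix C: Proof of Proposition 7

**The case $\epsilon\le1/3$.** Let $\mu$ minimize $L_f$, with $f$ as in (9). Define
$$C(a,b)=(1-\epsilon^2)\,[f(a)+f(b)-2\rho]+2ab+\epsilon(a^2+b^2).$$
By (12), $C(a,b)=2(1-\epsilon^2)(L_f(\mu_{a,b})-\rho)\ge0$. In each variable, $C$ is strongly convex with modulus $\kappa=1+2\epsilon-\epsilon^2$. Let $b_n$ minimize $C(\tau_n,\cdot)$ over $\mathcal A$, and put
$$u=\tau_1-b_0,\qquad v=\tau_0-b_1,\qquad C_0=C(\tau_0,\tau_1).$$

By Proposition 3(c), $-(x_n+y_{n+1})$ is a subgradient of $f$ at $\tau_n$. Also $\tau_0=x_1-\epsilon y_1+\epsilon D_0$ and $\tau_1=y_1-\epsilon x_1-\epsilon D_1$. Substitution shows that
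$$s=2\epsilon D_0-(1+\epsilon^2)D_1,\qquad s'=(1+\epsilon^2)D_0-2\epsilon D_1$$
are subgradients of $C(\tau_0,\cdot)$ at $\tau_1$ and of $C(\cdot,\tau_1)$ at $\tau_0$, respectively. Strong convexity and $C\ge0$ give
$$C_0\ge\tfrac\kappa2\max(u^2,v^2),\qquad \kappa u^2\le su,\qquad \kappa v^2\le s'v.\tag{13}$$

We compute $W=\mathbb E[D_0(\tau_1-\tau_{-1})]$ in three ways. First, expanding $D_0$ and using $\rho=Q+\mathbb Ef(\tau_0)$,
$$\epsilon W=2\sum_{j\ge1}\epsilon^j(r_{j-1}-r_{j+1})=2\big[\epsilon r_0+r_1-(1-\epsilon^2)Q\big]=\mathbb EC_0 .$$
Second, inserting $b_0$ and using stationarity gives $W=\mathbb E[D_0u-D_1v]$. Third, (6) gives $W=\mathbb EB$, where
$$B=\tfrac14(1+\epsilon)^2(D_0-D_1)^2+\tfrac14(1-\epsilon)^2(D_0+D_1)^2 .$$
Therefore $X=2\epsilon(D_0u-D_1v)-C_0$ satisfies $\mathbb EX=\epsilon\,\mathbb EB$.

If $D_0=D_1=0$, then $X\le0=\epsilon B$. We show that otherwise $X<\epsilon B$. Put $\gamma=2\epsilon/\kappa\le3/7$.

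*Case 1: $D_0D_1\le0$.* Use the first bound in (13) and maximize over $\max(|u|,|v|)$. This gives $X\le\epsilon\gamma(D_0-D_1)^2$. We have $\gamma<(1+\epsilon)^2/4$, because
$$\kappa(1+\epsilon)^2-8\epsilon=(1-2\epsilon)^2-\epsilon^4>0.$$
Hence $X<\epsilon B$.

*Case 2: $D_0D_1>0$.* The inequalities involved are homogeneous, with $C_0$ of degree two. They are also symmetric under $(D_0,D_1,u,v)\mapsto(-D_1,-D_0,v,u)$. So we may assume $D_0=1$ and $D_1=q\in(0,1]$. Then $s'>0$, so $v\ge0$. If $u\le0$, then $X\le0<\epsilon B$. Otherwise $\kappa u\le s\le2\epsilon-q$, and since $\kappa\epsilon<1$,
$$X\le2\epsilon u-\frac\kappa2u^2=\frac{4\epsilon^2-(2\epsilon-\kappa u)^2}{2\kappa}\le\epsilon\Big(\gamma-\frac{q^2}2\Big).$$
On the other hand,
$$B+\frac{q^2}{2}\ge\frac{1+\epsilon^2}{2}+q^2-2\epsilon q\ge\frac{1-\epsilon^2}{2}\ge\frac49>\gamma .$$
Again $X<\epsilon B$.

Since $\mathbb EX=\epsilon\,\mathbb EB$, it follows that $D_n=0$ almost surely. By (6), $\tau_{n+1}=\tau_{n-1}$.

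**The case $\epsilon>(\sqrt5-1)/2$.** Take $\mathcal E\equiv1$ and $p_c=1/(\tau_{min}+1+g)$. Write $z_n=\tau_n-\tau_{min}$ and $\bar z=\mathbb Ez_0$. The power constraint is $\bar z\ge1$.

The constant schedule $\tau_{min}+1$ is feasible, and $\overline A\ge(m^2-m)/(2(m+g))$ for every schedule. So optimal values of $\bar z$ are bounded independently of $\tau_{max}$. Choose $\tau_{max}$ large enough that they all satisfy $3\bar z\le R$.

For fixed $\bar z$, minimizing the AAoI is equivalent to minimizing $Q(z)+\frac12\mathbb Ez_0^2$, where $Q(z)$ is (2) for the sequence $(z_n)$. For an alternating pair $a,b\ge0$, this quantity is
$$\frac{4ab+\kappa(a^2+b^2)}{4(1-\epsilon^2)}\ge\frac{\kappa}{1-\epsilon^2}\Big(\frac{a+b}{2}\Big)^2,$$
because $\kappa\le2$. By Jensen's inequality, any mixture of such pairs has value at least $\kappa\bar z^2/(1-\epsilon^2)$.

The period-three pattern $(3\bar z,0,0)$ has value $\big(\frac32+\frac{3\epsilon^2}{1-\epsilon^3}\big)\bar z^2$. This is strictly smaller, since
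$$\frac{\kappa}{1-\epsilon^2}-\frac32-\frac{3\epsilon^2}{1-\epsilon^3}=\frac{(1-\epsilon)(\epsilon^2+\epsilon-1)}{2(1+\epsilon)(1+\epsilon+\epsilon^2)}>0 .$$
So no optimal schedule has period at most two. ∎

## References

[1] Sudarsanan A. K., Vineeth B. S., and C. R. Murthy, "Tradeoff of age-of-information and power under reliability constraint for short-packet communication with block-length adaptation," arXiv:2312.01364, 2023.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] A. Arafa and S. Ulukus, "Age minimization in energy harvesting communications: Energy-controlled delays," arXiv:1712.03945, 2017.

[4] M. Zhou, M. Zhang, H. H. Yang, and R. D. Yates, "Timely CPU scheduling for computation-intensive status updates," arXiv:2505.14307, 2025.

[5] M. Wegener and E. A. Jorswieck, "Open-loop transmission with discrete blocklengths: Characterization of AoI-optimal schedules," arXiv:2608.02231, 2026.

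[6] J. Hubbard, "Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts," *Phys. Rev. B*, vol. 17, 1978.

[7] V. L. Pokrovsky and G. V. Uimin, "On the properties of monolayers of adsorbed atoms," *J. Phys. C*, vol. 11, 1978.

[8] B. Hajek, "Extremal splittings of point processes," *Math. Oper. Res.*, vol. 10, 1985.

[9] T. Shi and J. Xue, "The Hubbard-Wigner model: from Aubry-Mather theory to fractional quantum Hall effects," arXiv:2611.02429, 2026.

[10] E. Altman, B. Gaujal, and A. Hordijk, "Balanced sequences and optimal routing," *J. ACM*, vol. 47, 2000.

[11] M. Keane, "Interval exchange transformations," *Math. Z.*, vol. 141, 1975.

[12] S. Ferenczi and L. Q. Zamboni, "Languages of $k$-interval exchange transformations," *Bull. London Math. Soc.*, vol. 40, 2008.

[13] A. De Luca, M. Edson, and L. Q. Zamboni, "Extremal values of semi-regular continuants and codings of interval exchange transformations," arXiv:2105.00496, 2021.

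[14] A. O. Lopes, E. R. Oliveira, and Ph. Thieullen, "The dual potential, the involution kernel and transport in ergodic optimization," in *Dynamics, Games and Science*, Springer, 2015.
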